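# Influence in Neural Matrix Factorization Is Local: Damped Gradient Rollback Matches Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction of an embedding model can be explained by the training triple whose removal would change it most. Practical methods estimate this change from the few embeddings that the triple touches. We prove that such a local computation can reproduce retraining from scratch, with no assumption of stability, convergence, or low-rank structure.

The result covers DistMult, ComplEx, and ordinary matrix factorization, trained by SGD with weight decay for $O(\log n)$ epochs on $n$ triples. The labels, the bounded initialization, and the order of the triples are arbitrary. The graph must have no small dense communities, and Gaussian noise of vanishing size $\sigma$ is added once per epoch. With $N$ embeddings of degree $D$, influences have scale $1/D$. We show that a damped form of gradient rollback has error $O(D^{-2+\eta}+N^{-1/2+\eta}/(\sigma D))$ for any fixed $\eta>0$. This holds with high probability, simultaneously for all training and test triples. The second term is sharp up to $N^\eta$ on dense graphs, and the statement is false without the noise.

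## 1 Introduction

Lawrence, Sztyler, and Niepert (2021) introduced *gradient rollback* (GR) to explain link predictions. GR stores the sum of the updates caused by each training triple, and it estimates the model retrained without that triple by subtracting this sum. It is cheap because a triple touches only three embeddings.

Their analysis places the error of GR below a stability bound for SGD. The same bound holds for the estimator that predicts no change at all, so it leaves open whether rollback finds the influential triples. There is a real obstacle. A deletion disturbs the neighbors of a triple, then their neighbors, and soon the whole graph. Training also passes saddle points, which amplify disturbances exponentially. Over $\Theta(\log n)$ epochs, the natural time scale for leaving a saddle, worst-case estimates lose an arbitrarily large power of $n$.

We show that influence nevertheless stays local. First, we modify GR so that each stored update is damped by the later curvature of *its own embedding*. Second, we prove that this estimator agrees with retraining up to an error of smaller order than the influence scale. The guarantee is uniform over the training set, so it identifies an asymptotically most influential triple for every prediction. Third, we show that replaying only the affected embeddings predicts the removal of whole groups of triples, including groups large enough to change a prediction by a constant.

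The stability that these results need is proved along the way. It follows from smoothness, expansion of the graph, and the fact that gradient descent has only a bounded amount of loss to spend.

## 2 Neural Matrix Factorization

There are $N$ embeddings $w_i$, $i\in V$, of dimension at most $h$, one for each entity and relation type. The training set $\mathcal D$ has $n$ triples. A triple $d$ touches between one and $b$ embeddings, written $i\in d$, and its loss $f_d(w)$ depends only on these. Usually $b=3$. Fixed negative samples count as triples.

Choose numbers $D_i\ge1$ such that at most $D_i$ triples touch $i$. Put
$$D=\min_iD_i,\qquad Z=\sum_iD_i,\qquad \pi_i=D_i/Z,\qquad \|x\|_p=\Big(\sum_i\pi_i|x_i|^p\Big)^{1/p}.$$
Here $|\cdot|$ is the Euclidean norm, and $\|x\|_\infty=\max_i|x_i|$. We have $Z\ge n$, and we assume $Z\le n^2$.

Embedding $i$ has step size $\alpha_i=a/D_i$, where $a>0$ is a constant. Each epoch visits every triple once, in any order. A visit to $d$ performs
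$$w_i\leftarrow w_i-\alpha_i\nabla_if_d(w)\qquad(i\in d).\tag{1}$$
Epoch $e$ ends with weight decay $\lambda\in(0,1]$ and independent noise $\xi_{e,i}\sim\mathcal N(0,\sigma^2I)$:
$$w_i\leftarrow(1-a\lambda)w_i+\xi_{e,i}\qquad(i\in V).\tag{2}$$

The initialization and the orders do not depend on the noise. We write $x_e=x_e(\xi)$ for the state after $e$ epochs. Training lasts $E$ epochs, and $\tau=aE$. For $S\subseteq\mathcal D$, the *retrained* run $x^S_e$ skips the triples of $S$ and keeps the initialization, orders, step sizes, and noise. This is retraining from scratch with fixed seeds, as in the evaluation of GR.

We use three properties of the model. Let $\Omega=\{w:\|w\|_\infty\le W\}$.

- **(A1) Smoothness.** Each $f_d$ is $C^\infty$. On $\Omega$ its $j$-th derivative has norm at most $\beta_j$, for every $j\ge0$. Set $\beta=\max\{1,\beta_0,\dots,\beta_3\}$.
- **(A2) Separate convexity.** Each $f_d$ is convex in any one embedding when the others are fixed.
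- **(A3) Confinement.** For $a\le a_1$, an embedding trained by (1) and (2) from its initial value keeps norm at most $W$, provided that the noise vectors have norm at most $a^2$. This holds even if some triples are skipped and the other embeddings take arbitrary values of norm at most $W$.

We call $b,h,\lambda,W,a_1,(\beta_j)$ the *model constants*. The constant $\lambda$ may be arbitrarily small, and the objective need not be convex.

**Lemma 1.** *Let $f_d=\ell_d(\phi(w;d))$, where $\ell_d$ is the logistic or squared loss with a bounded label. Let $\phi$ be a fixed scoring function that is linear in each embedding of $d$. If the initial embeddings are bounded, then (A1)–(A3) hold.*

The lemma covers matrix factorization, as well as DistMult, ComplEx, and RESCAL on triples with distinct subject and object.

## 3 Damped Gradient Rollback for Matrix Factorization

For every triple $d'$ and every $i\in d'$ we keep a vector $\gamma_{d',i}$, initially zero. When SGD visits $d$ at the point $w$, we set
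$$\gamma_{d',i}\leftarrow\big(I-\alpha_i\nabla^2_{ii}f_d(w)\big)\gamma_{d',i}-\mathbf 1[d=d']\,\alpha_i\nabla_if_d(w)\qquad(i\in d\cap d').\tag{3}$$
At the end of each epoch all these vectors are multiplied by $1-a\lambda$. Put $\gamma_{d',i}=0$ for $i\notin d'$. *Damped rollback* estimates $x_E^S$ by $x_E-\sum_{d'\in S}\gamma_{d'}$. Omitting the Hessian and the decay gives the original GR.

For large sets we use a nonlinear version, the *local replay* $\tilde x^S$. Each embedding is retrained on its own by (1) and (2), skipping $S$. At every step, the other embeddings take the values they had at that step of the original run. Embeddings that $S$ does not touch are unchanged and need no work.

We consider the cost of these estimators first and their error second.

### 3.1 Resource Overhead of Damped Rollback

The matrix in (3) does not depend on $d'$. We can therefore store $\gamma_{d',i}=J_i\gamma'_{d',i}$, where $J_i$ is the product of these matrices over the current epoch. It is invertible when $a\beta<1$. A visit to $d$ changes only $J_i$, $J_i^{-1}$, and $\gamma'_{d,i}$ for $i\in d$.

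In the models of Lemma 1, $\nabla_{ii}^2f_d$ has rank at most one, so these changes take $O(h^2)$ operations. At the end of an epoch we multiply out and reset $J_i=I$.

> Damped rollback adds $O(h^2)$ amortized operations per step and stores $bhn+2h^2N$ numbers. Answering a query costs the same as in GR.

Local replay needs a log of the embeddings read at each step. It evaluates at most $ED_i$ gradients for each affected embedding $i$.

### 3.2 Approximation Error of Damped Rollback

For $i\ne j$, let $c_{ij}$ be the number of triples that touch both $i$ and $j$. Set $c_{ii}=0$ and
$$\zeta=\max_{i,j}\frac{c_{ij}}{D_iD_j}\le 1.$$

**Definition 1.** The training set is *$(\theta,\rho)$-expanding* if every $U\subseteq V$ with $\pi(U)\le\theta$ satisfies $\sum_{i,j\in U}c_{ij}\le\rho\sum_{i\in U}D_i$.

Only small sets are constrained. Large communities are allowed, and so are hubs such as relation types.

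**Example 1.** Take $N_0$ entities and a constant number $r$ of relation types. Suppose that the subject–object pairs are distinct edges of a $D$-regular graph and make up a constant fraction of its edges. Suppose also that the second largest eigenvalue of this graph is at most $\rho D/2$, as it is for random regular graphs of large degree (Friedman 2008). Labels and relation types are assigned arbitrarily.

Put $D_i=D$ for entities and $D_i=N_0D$ for relation types, and let $\theta=\rho/(2r+2)$ with $\rho\le1$. A set of mass at most $\theta$ contains no relation type and at most $\rho N_0/2$ entities. Definition 1 then follows from the expander mixing lemma. Here $n=\Theta(ND)$ and $\zeta\le D^{-2}$.

**Standing conditions.** Fix the model constants, $\eta\in(0,1)$, and $A\ge1$. Let $\rho>0$ be small enough in terms of these. Fix any $\theta>0$, and then any small enough $a>0$. The results below hold for all sufficiently large $n$ whenever (A1)–(A3) hold, the training set is $(\theta,\rho)$-expanding, and
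$$\tau\le A\log n,\qquad 0<\sigma\le1/\log n .$$
The constants $C$ and the threshold for $n$ depend only on the fixed quantities. Probabilities refer to the noise alone.

The first theorem says that a perturbation much smaller than the noise has a small effect, however many saddles the run passes.

**Theorem 1.** *With probability at least $1-n^{-\eta/3}$, all $|\xi_{e,i}|\le a^2/2$ and the following holds. For every array $\chi=(\chi_{e,i})$ of total Euclidean norm $|\chi|\le\sigma n^{-\eta}$,*
$$\max_{e\le E}\|x_e(\xi+\chi)-x_e(\xi)\|_2\le n^{\eta}\,|\chi|/\sigma .$$

The exponent $\eta$ can be arbitrarily small however large $A$ is. Our main result is the following.

**Theorem 2.** *With probability at least $1-n^{-\eta/8}$, simultaneously for all $S\subseteq\mathcal D$, with $m=|S|$,*
$$\|x_E^S-\tilde x^S_E\|_\infty\le Cm\,\zeta^{1-\eta}+n^\eta\,\frac{m\sqrt N}{\sigma n},\tag{4}$$
$$\Big\|x^S_E-\Big(x_E-\sum_{d'\in S}\gamma_{d'}\Big)\Big\|_\infty\le C\frac{m^2}{D^2}+Cm\,\zeta^{1-\eta}+n^\eta\,\frac{m\sqrt N}{\sigma n}.\tag{5}$$

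**Corollary 1.** *In the setting of Lemma 1 and Example 1, define the true and estimated influences*
$$\Delta(d',d)=\phi(x_E;d)-\phi(x_E^{\{d'\}};d),\qquad \hat\Delta(d',d)=\phi(x_E;d)-\phi(x_E-\gamma_{d'};d).$$
*On the event of Theorem 2, for all training triples $d'$ and all test triples $d$,*
$$|\Delta(d',d)-\hat\Delta(d',d)|\le\epsilon_n:=\frac CD\Big(D^{-1+2\eta}+\frac{N^{-1/2+2\eta}}{\sigma}\Big).$$
*In particular, the maximizer of $\hat\Delta(\cdot,d)$ has true influence within $2\epsilon_n$ of the maximum over $\mathcal D$. Triples that share no entity with $d$ have influence $O(\epsilon_n)$.*

For instance, take $\sigma=N^{-1/4}$, $\eta<1/8$, and $D\to\infty$. Then $\epsilon_n=o(1/D)$, while Section 5 shows that influences of order $1/D$ occur. Under the same choices, (4) is $o(1)$ for all sets of $O(D)$ triples, such as all facts about one entity.

> A single training run gives every leave-one-out influence, with an error that vanishes relative to the influence scale.

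**Proof outline.** For Theorem 1 we move the noise along a curve and follow the resulting curve of models. That curve can stretch rapidly only where training moves the model, and movement costs loss. Stretching is therefore slow on average. Expansion and (A2) prevent it from concentrating on a few embeddings.

A deletion is in general too large a perturbation for Theorem 1. We split its effect into a concentrated part, which expansion keeps from growing, and a remainder of size about $1/n$ per embedding. The remainder has Euclidean norm about $\sqrt N/n$, and Theorem 1 applies to it. All proofs are in the appendix.

## 4 Related Work

Influence functions (Koh and Liang 2017) differentiate a nondegenerate optimum with respect to the data. For embedding models, Cheng et al. (2018) and Pezeshkpour, Tian, and Singh (2019) restrict this computation to a few embeddings. Rossi et al. (2022) retrain one entity with the others frozen, which is the closest precedent for local replay. These methods adopt locality as an approximation and validate it experimentally.

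Hara, Nitanda, and Maehara (2019) propagate a deleted update through the full Hessians of later steps. Equation (3) is the block-diagonal part of their recursion. Their non-convex error bound is exponential in the sum of the step sizes. Wang et al. (2025) and Ilyas and Engstrom (2025) scale up differentiation through training, and Deng et al. (2026) give a computable proxy for its error.

Gunn (2026) predicts deletions with arbitrarily small error for general arithmetic circuits. His guarantee assumes that the Taylor coefficients of the training map decay. Our model class is narrower, but we assume nothing about the sensitivity of the run. Leave-one-out analyses of matrix completion (Ding and Chen 2018; Ma and Fattahi 2024) control trajectories by using a low-rank incoherent target. Rebeschini and Tatikonda (2019) prove locality for convex network problems. We know of no earlier guarantee that a local estimator matches non-convex retraining with arbitrary labels over this time horizon.

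Several proof ideas are borrowed. Lemma 6 adapts the reparametrization method of Yomdin (1987); see Burguet (2012) for its form for curves. We replace the usual count of orbits, which depends on the dimension, by a loss budget in the spirit of "improve or localize" (Jin et al. 2019). Lemma 2 uses an orientation argument as in Hayes (2006). Small-set expansion was related to hypercontractivity by Barak et al. (2012). The Gaussian rotation is that of Maurey and Pisier (Pisier 1986). The use of a high-order approximate solution to overcome exponential growth follows Grenier (2000).

## 5 Worked Examples

We examine two models analytically. They show that the damping and the noise are both needed.

**Damping.** Take a $D$-regular bipartite graph as in Example 1, with scalar embeddings, losses $\frac12(1-uv)^2$, and $\lambda=\frac12$. Start every embedding at $1/\sqrt2$. At that point the drift $(1-uv)v-u/2$ vanishes, and its partial derivatives are $-1$ and $0$. If the noise has norm at most $a^2$, the largest deviation $y$ from this point obeys $y^+\le(1-a)y+O(ay^2+a^2)$ in each epoch. Hence it stays $O(a)$.

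Each visit therefore contributes an update $(1+O(a))\,a/(\sqrt8D)$. The original GR stores $(1+O(a))\,\tau/(\sqrt8D)$. Damping multiplies the stored value by $1-a+O(a^2)$ per epoch, so for large $\tau$ damped rollback stores $(1+O(a))/(\sqrt8D)$. With the parameters chosen after Corollary 1, Theorem 2 shows that this is the true effect up to $o(1/D)$. The undamped estimate is too large by a factor of about $\tau$. For large $\tau$ it is worse than predicting no change.

**Noise.** The last term of (4) and (5) reflects a real nonlocal effect.

**Proposition 1.** *There are instances with $n=3N^2/4$ and $D_i=3N/2$ that satisfy (A1)–(A3), are $(\rho,\rho)$-expanding for every $\rho$, and have the following property. For each small $a$ and each $0\le\sigma\le1/\log n$, there is an $E$ with $\tau\le10\log n$ such that, with probability $1-o(1)$, deleting one triple moves an embedding outside that triple by at least*
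$$\frac{c}{\log n}\min\Big\{1,\frac{\sqrt N}{\sigma n}\Big\}.$$
*Here $c>0$ depends only on $a$, and the minimum is $1$ when $\sigma=0$.*

## 6 Conclusion

On expanding graphs, the effect of a training triple is concentrated on its own embeddings, and damped rollback computes that effect during training. This justifies restricting explanations to adjacent triples, even for runs that pass through saddles or do not converge.

The result is asymptotic. Our value of $\rho$ is exponentially small in $A/\eta$, so the theorem gives no numerical certificate for present benchmarks. It also needs weight decay, small per-embedding step sizes, and the added noise. We do not treat Adam or horizons beyond $O(\log n)$ epochs. It remains open whether the randomness of shuffling can replace the added noise.

## Broader Impact

Reliable influence estimates help to audit recommenders and knowledge bases. They also tell an attacker which facts to remove. Our bounds concern the accuracy of an estimate and are not a privacy guarantee for deleted data.

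## Appendix: Definitions, Lemmas, and Proofs

### A.1 Proof of Lemma 1

Properties (A1) and (A2) are immediate. Let $\ell_0$ bound all $\ell_d(0)$. Choose $W_0\ge1$ that bounds the initial norms and satisfies $\lambda W_0^2\ge2\ell_0$. Put $W=W_0+1$.

Linearity gives $\langle w_i,\nabla_i\phi\rangle=\phi$. Since $\ell_d$ is convex and nonnegative,
$$-\langle w_i,\nabla_if_d\rangle=-\ell_d'(\phi)\phi\le\ell_d(0)-\ell_d(\phi)\le\ell_0 .$$
Suppose an epoch starts with $|w_i|\le W_0$. If $a\beta\le1$, its steps keep $|w_i|\le W$. Together they increase $|w_i|^2$ by at most $2a\ell_0+a^2\beta^2$. After (2), the norm is at most
$$W_0-a\lambda W_0+a\ell_0/W_0+a^2(\beta^2+1),$$
which is at most $W_0$ for small $a$. ∎

### A.2 One epoch

Let $B=b\beta$ and $P_{ij}=c_{ij}/(bD_i)$. The rows of $P$ sum to at most $1$, and $\pi_iP_{ij}$ is symmetric. Hence $P$ is a contraction in every $\|\cdot\|_p$. Since $\pi_i\ge1/Z$,
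$$\|x\|_p\le\|x\|_q\le Z^{1/p-1/q}\|x\|_p\qquad(1\le p\le q\le\infty).\tag{6}$$

Fix an integer $k\ge2$, to be chosen later, and set $\rho=(\lambda/8B)^{2k}$. Call $p$ *moderate* if $\frac1{2k}\le\frac1p\le1-\frac1{2k}$. We always take $a\le\min\{a_1,1/(2B)\}$.

Call noise *admissible* if all $|\xi_{e,i}|\le a^2$. By (A3), all runs and local replays with admissible noise stay in $\Omega$. Write $x_{e+1}=G_e(x_e)+\xi_e$, so that $G_e$ consists of the steps and the decay of epoch $e$.

Below, $C$ depends only on the model constants, $k$, and $\theta$. It does not depend on $a$. Inequalities between vectors in $\mathbb R^V$ are entrywise.

**Lemma 2.** *Let $p$ be moderate and $x\ge0$. Then $Px\le x^\circ+\frac2\theta\|x\|_1$ for some $x^\circ\ge0$ with $\|x^\circ\|_p\le\frac\lambda{4B}\|x\|_p$.*

*Proof.* Let $t=2\|x\|_1/\theta$ and $U=\{i:x_i>t\text{ or }(Px)_i>t\}$. Markov's inequality gives $\pi(U)\le\theta$. Let $P_U$ be $P$ restricted to $U\times U$. Then $Px\le P_Ux+t$, both on $U$ and off it.

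By Definition 1 and averaging, every nonempty $U'\subseteq U$ has an element $i$ with $\sum_{j\in U'}P_{ij}\le\rho$. Remove such elements one at a time. Let $Q$ keep the entries $P_{ij}$ for which $j$ is removed after $i$. Then $P_U=Q+Q^*$, where the adjoint is taken with respect to $\pi$.

The rows of $Q$ sum to at most $\rho$, and those of $Q^*$ to at most $1$. Duality and Riesz–Thorin interpolation give
$$\|P_U\|_{p\to p}\le\rho^{1-1/p}+\rho^{1/p}\le\lambda/(4B).$$
Take $x^\circ=P_Ux$. ∎

**Lemma 3.** *Let an epoch visit $d_0,\dots,d_{n-1}$. Suppose that numbers $y_i(t)\ge0$ are unchanged at step $t$ when $i\notin d_t$, and that for $i\in d_t$,*
$$y_i(t+1)\le y_i(t)+\alpha_i\Big(\beta\sum_{j\in d_t\setminus\{i\}}y_j(t)+r_i(t)\Big)\tag{7}$$
*with $r_i(t)\ge0$. Put $y=y(0)$, $y^+=(1-a\lambda)y(n)$, $\bar y_i=\max_ty_i(t)$, and $R_i=D_i^{-1}\sum_{t:\,i\in d_t}r_i(t)$. Let $K=4B/\theta$.*

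*(a) For all $p\ge1$,*
$$\|\bar y\|_p\le2\|y\|_p+2a\|R\|_p,\qquad\|y^+\|_p\le(1+2aB)\|y\|_p+2a\|R\|_p .$$

*(b) For moderate $p$, there is $y^\circ\ge0$ with*
$$y^+\le y^\circ+aK(\|y\|_1+\|R\|_1),\qquad\|y^\circ\|_p\le(1-a\lambda/2)\|y\|_p+2a\|R\|_p .$$

*Proof.* Summing (7) gives $\bar y\le y+aBP\bar y+aR$. Since $aB\le\frac12$, this proves the bound on $\bar y$. It also gives $y^+\le(1-a\lambda)y+aBP\bar y+aR$, which proves the rest of (a). For (b), apply Lemma 2 to $\bar y$ and set $y^\circ=(1-a\lambda)y+aB\bar y^\circ+aR$. ∎

By (A1) and (A2), on $\Omega$ we have
$$\|I-\alpha_i\nabla^2_{ii}f_d\|\le1,\qquad\|\nabla^2_{ij}f_d\|\le\beta .\tag{8}$$
Integrate (8) along a segment. This shows that if two points of $\Omega$ undergo the same step (1), then the distances between their embeddings satisfy (7) with $r=0$.

For a smooth curve $x(s)$ and $1\le j\le k$, define
$$u_j=\|\partial_s^jx\|_{2k/j},\qquad v_j=\|\partial_s^jx\|_2,\qquad\mu_j=\max_{l\le j}u_l^{1/l},\qquad\mu_0=0 .$$
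The exponents $2k/j$ are moderate. Also $v_j\le u_j$ and $v_k=u_k$.

**Lemma 4.** *Suppose that the epoch started at $x(s)$ stays in $\Omega$. Then $u_j^+=\|\partial_s^jG_e(x(s))\|_{2k/j}$ satisfies both*
$$u_j^+\le(1+2aB)u_j+aC\mu_{j-1}^j\qquad\text{and}\qquad u_j^+\le u_j+aC(v_j+\mu_{j-1}^j).$$

*Proof.* Let $y^{(j)}_i(t)$ be the norm of the $j$-th derivative of embedding $i$ after $t$ steps. Differentiate (1) $j$ times. The terms that contain a $j$-th derivative are controlled by (8).

Every other term is $\alpha_i$ times a bounded multilinear form in derivatives whose orders are less than $j$ and sum to $j$. Hence (7) holds for $y^{(j)}$ with
$$r_i(t)=C\sum_{i'\in d_t}\sum_{1\le l<j}\big(\bar y^{(l)}_{i'}\big)^{j/l}.$$
The corresponding vector satisfies $R^{(j)}\le C\sum_{l<j}(I+bP)(\bar y^{(l)})^{j/l}$. Therefore
$$\|R^{(j)}\|_{2k/j}\le C\sum_{l<j}\|\bar y^{(l)}\|_{2k/l}^{j/l}.$$
Induction on $j$ with Lemma 3(a) gives $\|R^{(j)}\|_{2k/j}\le C\mu_{j-1}^j$ and $\|\bar y^{(j)}\|_{2k/j}\le C\mu_j^j$. The two claims now follow from Lemma 3(a) and 3(b). ∎

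**Lemma 5.** *For admissible noise, $\sum_{e<E}\|x_{e+1}-x_e\|_2^2\le Ca(1+a\tau)$.*

*Proof.* Let $F=Z^{-1}\sum_df_d+\frac\lambda2\|w\|_2^2$. We have $|F|\le C$ on $\Omega$. In the inner product weighted by $\pi$,
$$(\nabla F)_i=D_i^{-1}\sum_{d\ni i}\nabla_if_d+\lambda w_i .$$
The steps of an epoch move each embedding by at most $a\beta$. So $x_{e+1}-x_e=-a\nabla F(x_e)+O(a^2)$ in $\|\cdot\|_\infty$, and this increment is $O(a)$. Taylor's formula gives
$$F(x_{e+1})\le F(x_e)-a^{-1}\|x_{e+1}-x_e\|_2^2+Ca^2 .$$
Sum over $e$. ∎

### A.3 Curves of runs stretch slowly

**Lemma 6.** *For small enough $a$, the following holds. Let $\xi(s)$, $s\in[0,1]$, be smooth with $|\partial^j_s\xi_{e,i}|\le a^2$ for $0\le j\le k$. Define $u_j(e,s)$, $v_j(e,s)$, and $\mu_j(e,s)$ from the curve $x_e(\xi(s))$. Then*
$$\int_0^1\max_{e\le E}\mu_k(e,s)\,ds\le C\exp(6B\tau/k).$$

*Proof.* The noise adds at most $a^2$ to each derivative. By Lemma 4, there is a constant $C_0$ such that at every $s$,
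$$u_j(e+1)\le(1+2aB)u_j(e)+aC_0\big(1+\mu_{j-1}(e)^j\big),\tag{9}$$
$$u_j(e+1)\le u_j(e)+aC_0\big(v_j(e)+1+\mu_{j-1}(e)^j\big).\tag{10}$$

We choose constants in the order $L$, $\varepsilon$, $a$. Given $L\ge2$, put $M=2\exp(2BL)$. Take $\varepsilon\le1/M$ so small that
$$C_0L\big(\varepsilon^2+(M\varepsilon)^{k/(k-1)}\big)\le\varepsilon.\tag{11}$$
Divide time into windows of $H=\lfloor L/a\rfloor$ epochs. By appending noiseless epochs we may assume that $H$ divides $E$. This increases $\tau$ by at most $L$. There are then at most $2\tau/L$ windows.

Call an interval $I$ *good at $e$* if $|I|\le\varepsilon^2$ and $|I|^ju_j(e,s)\le\varepsilon$ for all $s\in I$ and $j\le k$. The state $x_0$ does not depend on $s$. So $[0,1]$ splits into $\lceil\varepsilon^{-2}\rceil$ intervals that are good at $0$. We refine this partition in each window.

*Step 1: growth within a window.* Let $I$ be good at the start $e_0$ of a window. We claim that on $I$, for $e_0\le e\le e_0+H$,
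$$|I|^ju_j(e)\le M\varepsilon,\qquad C_0L\,|I|^j\big(1+\mu_{j-1}(e)^j\big)\le\varepsilon .\tag{12}$$
Use induction on $j$. The first bound for orders below $j$ gives $(|I|\mu_{j-1})^j\le(M\varepsilon)^{k/(k-1)}$. With (11), this gives the second bound for $j$. Iterating (9) then gives $|I|^ju_j(e)\le\exp(2BL)\cdot2\varepsilon=M\varepsilon$.

*Step 2: subdivision.* Cut $I$ into $\lceil M^{1/k}\rceil$ equal intervals $I'$. Consider the displacement
$$X(s)=(x_e-x_{e_0})_{e_0\le e<e_0+H},\qquad\|X\|^2=H^{-1}\sum_e\|x_e-x_{e_0}\|_2^2 .$$
This is a curve in a Hilbert space. By (12), $|I'|^k\|X^{(k)}\|\le2\varepsilon$ on $I'$. So $X$ is within $\varepsilon$ of a Taylor polynomial $Y$ of degree less than $k$.

The real polynomial $\|Y\|^2-4\varepsilon^2$ has degree at most $2k-2$. We can therefore cut $I'$ into fewer than $2k$ intervals $I''$, each of one of the following two types.

- *Moving:* $\|Y\|\ge2\varepsilon$ on $I''$, so $\|X\|\ge\varepsilon$. Cut $I''$ into $\lceil M\rceil$ equal parts. By (12), they are good at $e_0+H$.

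- *Resting:* $\|Y\|\le2\varepsilon$ on $I''$, so $\|X\|\le3\varepsilon$. Taylor's formula and the equivalence of norms on polynomials, applied to scalar projections of $X$, give
$$|I''|^j\|X^{(j)}\|\le C\sup_{I''}\big(\|X\|+|I''|^k\|X^{(k)}\|\big)\le C\varepsilon .$$
By Cauchy–Schwarz, the sum of $av_j(e)$ over the window is at most $L(u_j(e_0)+\|X^{(j)}\|)$. Summing (10) and using (12) gives $|I''|^ju_j(e_0+H)\le C_1L\varepsilon$. The constant $C_1$ does not depend on $L$, $\varepsilon$, or $a$. Cut $I''$ into $\lceil C_1L\rceil$ equal parts, which are good at $e_0+H$.

Thus $I$ has at most $Q_0$ resting children and $Q_1$ moving children, where
$$Q_0=2k\lceil M^{1/k}\rceil\lceil C_1L\rceil,\qquad Q_1=2k\lceil M^{1/k}\rceil\lceil M\rceil .$$

*Step 3: counting.* In each window, $\|X(s)\|^2\le H\sum_e\|x_{e+1}-x_e\|_2^2$. By Lemma 5, each $s$ has $\|X(s)\|\ge\varepsilon$ in at most $\nu=CL(1+a\tau)/\varepsilon^2$ windows. So a line of descent has at most $\nu$ moving members.

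Give an interval weight $Q_1^{-l}$ if its line of descent has $l$ moving members. The total weight grows by a factor of at most $Q_0+1$ per window. Each generation therefore has at most
$$\lceil\varepsilon^{-2}\rceil\,(Q_0+1)^{2\tau/L}\,Q_1^{\nu}$$
intervals. The logarithm of this number is at most a term independent of $\tau$ and $a$, plus
$$\tau\Big(\frac{4B}k+\frac{C\log L}L+a\,CL\varepsilon^{-2}\log Q_1\Big).$$
Choose $L$ large and then $a$ small, so that the bracket is at most $5B/k$.

By (12), $|I|\mu_k\le1$ on each good interval throughout its window. So each interval contributes at most $1$ to the integral for that window. Summing over the windows gives the bound $C\tau\exp(5B\tau/k)\le C\exp(6B\tau/k)$. ∎

### A.4 Proof of Theorem 1

Put $\kappa=\eta/3$, $k=\lceil12BA/\kappa\rceil$, and $\Gamma=n^{2\kappa}$.

*Step 1: a random direction.* Let $\xi'$ be an independent copy of $\xi$, and let $\xi(s)=\xi\cos s+\xi'\sin s$. Let $\mathcal A$ be the event that $|\xi_{e,i}|^2+|\xi'_{e,i}|^2\le a^4/4$ for all $e,i$. Since $\sigma\le1/\log n$ and $NE\le n^3$, Gaussian tail bounds give $\Pr(\mathcal A^c)\le1/n$ for large $n$.

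On $\mathcal A$, Lemma 6 applies. Rotations of $(\xi,\xi')$ preserve its law and the event $\mathcal A$, and they shift the parameter $s$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\max_e\mu_k(e,0)\Big]\le Cn^{6BA/k}\le Cn^{\kappa/2}.$$
Let $\mathcal B=\mathcal A\cap\{\max_e\mu_k(e,0)\le\Gamma\}$. Then $\Pr(\mathcal B^c)\le n^{-\kappa}/2$ for large $n$. So with probability at least $1-n^{-\kappa}$, the noise satisfies $\Pr(\mathcal B\mid\xi)\ge\frac12$. Fix such a $\xi$. In particular, all $|\xi_{e,i}|\le a^2/2$.

*Step 2: all directions.* Let $\chi$ be any unit array. Write $\xi'=\xi''+z\sigma\chi$, where $\xi''\perp\chi$ and $z$ is an independent standard Gaussian. By Fubini's theorem there is a $\xi''$ for which $\mathcal B$ holds on a set of $z$ of Gaussian measure at least $\frac12$. This set has Lebesgue measure greater than $1$. It therefore contains $k+1$ points at mutual distance at least $1/(2k)$.

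By the chain rule, $\partial_s^jx_e(\xi(s))|_{s=0}$ is a polynomial in $z$ of degree at most $j$. Its coefficient of $z^j$ is $\sigma^j\partial_\chi^jx_e(\xi)$, where $\partial_\chi$ is the directional derivative. At the chosen points this polynomial has $\|\cdot\|_{2k/j}$-norm at most $\Gamma^j$. The divided-difference formula bounds the coefficient by $C\Gamma^j$. By homogeneity, for every array $\chi$ and $1\le j\le k$,
$$\|\partial^j_\chi x_e(\xi)\|_{2k/j}\le Cr^j,\qquad r:=\Gamma|\chi|/\sigma .\tag{13}$$

*Step 3: finite perturbations.* Let $|\chi|\le\sigma n^{-3\kappa}$. Then $\xi+\chi$ is admissible, $r\le n^{-\kappa}$, and $Z^{1/(2k)}r\le n^{-\kappa/2}$.

Let $T_e(z)$ be the Taylor polynomial of degree $k-1$ of $z\mapsto x_e(\xi+z\chi)$ at $0$. By (6) and (13), for $j\ge1$ and $0\le l\le j$, its $j$-th coefficient has $\|\cdot\|_{2k/l}$-norm at most $Cr^l(Z^{1/(2k)}r)^{j-l}$. Here $2k/0=\infty$. Hence, for $z\in[0,1]$ and large $n$,
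$$\|T_e^{(l)}(z)\|_{2k/l}\le Cr^l\quad(1\le l<k),\qquad\|T_e(z)-x_e(\xi)\|_\infty\le a^2/2 .$$

We have $T_0=x_0$. For $e\ge1$, the second bound shows that $T_e(z)$ is a state of an admissible run, obtained by altering $\xi_{e-1}$. So the epoch started at $T_e(z)$ stays in $\Omega$. Since $T_e^{(k)}=0$, Lemma 4 gives $\|\partial_z^kG_e(T_e(z))\|_2\le Cr^k$.

The function $G_e(T_e(z))+\xi_e+z\chi_e$ has Taylor polynomial $T_{e+1}$ at $0$. Therefore
$$\|G_e(T_e(1))+\xi_e+\chi_e-T_{e+1}(1)\|_2\le Cr^k .$$
By (8) and Lemma 3(a), $G_e$ increases the $\|\cdot\|_2$-distance between states of admissible runs by a factor of at most $1+2aB$. It follows that
$$\|x_e(\xi+\chi)-T_e(1)\|_2\le CE\,n^{2BA}r^k\le r$$
for large $n$, because $(k-1)\kappa\ge2BA+1$ and $E=O(\log n)$. Finally, $\|T_e(1)-x_e(\xi)\|_2\le Cr$. The total is at most $(C+1)r\le n^{3\kappa}|\chi|/\sigma$. ∎

### A.5 Proof of Theorem 2

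Put $\kappa=\eta/8$. Work on the event of Theorem 1 with exponent $3\kappa$, and with the $k$ from its proof. This event has probability at least $1-n^{-\kappa}$ and does not depend on $S$. The rest of the argument is deterministic. The exponents $1/\kappa$ and $1/(1-\kappa)$ are moderate.

Fix $S$, and let $m_i$ be the number of its triples that touch $i$. Put
$$\Psi=\frac{m\sqrt N}{\sigma n},\qquad g_i=\frac{\beta m_i}{\lambda D_i}.$$
Since $\sum_im_i\le bm$ and $D_i\ge1$,
$$\|g\|_p\le\sum_i\pi_i^{1/p}g_i\le CmZ^{-1/p}\quad(1\le p<\infty),\qquad\|Pg\|_\infty\le Cm\zeta.\tag{14}$$

We will use the following elementary fact.

$(*)$ Suppose a nonnegative quantity starts at $0$, grows by at most $aq$ during each epoch, and is then multiplied by $1-a\lambda$. Then it never exceeds $q/\lambda$.

*Step 1: the average effect is small.* We claim that
$$\max_{e\le E}\|x_e-x_e^S\|_1\le Cn^{5\kappa}\Psi.\tag{15}$$
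Both runs lie in $\Omega$, so we may assume $\Psi\le n^{-5\kappa}$. Let $p=1/(1-\kappa)$ and
$$\omega=5K\|g\|_p\le Cmn^{\kappa-1}.$$
For large $n$,
$$\omega\sqrt{NE}\le\sigma n^{2\kappa}\Psi\le\sigma n^{-3\kappa}.\tag{16}$$

We construct a run $\hat x_e=x^S_e+z_e$ on the *full* training set, starting from $z_0=0$. Let $G^S_e$ be the epoch map that skips $S$, and put
$$z^+=G_e(\hat x_e)-G^S_e(x^S_e).$$
Obtain $z_{e+1}$ by shrinking each vector $z^+_i$ radially to length $\max\{|z_i^+|-\omega,0\}$. Set $\chi_e=z_{e+1}-z^+$. Then
$$\hat x_{e+1}=G_e(\hat x_e)+\xi_e+\chi_e,\qquad|\chi_{e,i}|\le\omega .$$
Thus $\hat x_e=x_e(\xi+\chi)$. By (16), this noise is admissible and Theorem 1 applies. It gives
$$\|\hat x_e-x_e\|_2\le n^{5\kappa}\Psi .$$
The array $\chi$ depends on $\xi$. This is allowed because Theorem 1 holds for all arrays at once.

Next we show by induction that $\|z_e\|_p\le4\|g\|_p$. Compare the full epoch started at $\hat x_e$ with the reduced epoch started at $x_e^S$. The distances between their embeddings satisfy (7) with $r_i(t)=\beta\,\mathbf 1[d_t\in S]$, so $R=\lambda g$.

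The constant term in Lemma 3(b) is at most $aK(4+\lambda)\|g\|_p\le\omega$, so the shrinking removes it. Therefore $|z_{e+1,i}|\le y^\circ_i$, and
$$\|z_{e+1}\|_p\le(1-a\lambda/2)\,4\|g\|_p+2a\lambda\|g\|_p=4\|g\|_p .$$
In particular $\|z_e\|_1\le Cn^\kappa\Psi$. The triangle inequality proves (15).

*Step 2: local replay.* At a given step, let $w$, $w^S$, and $\tilde w$ be the states of the original run, the retrained run, and the local replay.

By (8), a visit to $d\notin S$ does not increase $|w_i-\tilde w_i|$. A visit to $d\in S$ increases it by at most $\alpha_i\beta$. By $(*)$, we have $|w_i-\tilde w_i|\le g_i$ at all times.

Let $y_i=|\tilde w_i-w_i^S|$. Visits to triples of $S$ leave it unchanged. In any other visit, the two updates of embedding $i$ use partner values $w_j$ and $w_j^S$, and $|w_j-w^S_j|\le y_j+g_j$. By (8), inequality (7) holds with $R\le BPg$.

Now take $p=1/\kappa$. By (14),
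$$\|R\|_p\le\|R\|_\infty^{1-\kappa}\|R\|_1^\kappa\le Cm\zeta^{1-\kappa}Z^{-\kappa}.$$
At the start of each epoch, (14) and (15) give $\|y\|_1\le Cn^{5\kappa}\Psi$. Lemma 3(b) then yields
$$\|y^+\|_p\le(1-a\lambda/2)\|y\|_p+aC\big(m\zeta^{1-\kappa}Z^{-\kappa}+n^{5\kappa}\Psi\big).$$
Since $y$ starts at zero, $\|y\|_p$ is at most a constant times the last bracket after every epoch. By (6) and $Z\le n^2$,
$$\|y\|_\infty\le Cm\zeta^{1-\kappa}+Cn^{7\kappa}\Psi .$$
For large $n$ this implies (4).

*Step 3: damped rollback.* Let $\gamma=\sum_{d'\in S}\gamma_{d'}$. By (3), (8), and $(*)$, we have $|\gamma_i|\le g_i$ at all times. Put $\delta_i=w_i-\tilde w_i-\gamma_i$.

At a visit to $d\notin S$, Taylor's formula in the $i$-th embedding gives
$$\delta_i\leftarrow(I-\alpha_i\nabla_{ii}^2f_d(w))\delta_i+O(\alpha_ig_i^2).$$
At a visit to $d\in S$, we have $\delta_i\leftarrow\delta_i+\alpha_i\nabla^2_{ii}f_d(w)\gamma_i$. The $m_i$ visits of this kind in an epoch add at most $m_i\alpha_i\beta g_i=a\lambda g_i^2$.

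So $|\delta_i|$ grows by at most $Cag_i^2$ per epoch. By $(*)$, $|\delta_i|\le Cg_i^2\le Cm^2/D^2$. Together with (4), this proves (5). ∎

**Proof of Corollary 1.** The score is Lipschitz in $\|\cdot\|_\infty$ on bounded sets. Apply (5) with $m=1$, $\zeta\le D^{-2}$, and $n=\Theta(ND)=O(N^2)$. The claim about the maximizer follows from the uniform error bound. If $d'$ shares no entity with $d$, then $\gamma_{d'}$ can affect $\phi(\cdot\,;d)$ only through a relation type. There it has norm $O(1/(ND))=O(\epsilon_n)$. ∎

### A.6 Proof of Proposition 1

Take $N/2$ users and $N/2$ items with scalar embeddings, all initially $0$, and let $\lambda=1/6$. Each user–item pair has three triples, with losses
$$-uv,\qquad-(u+v),\qquad u+v .$$
Add $\psi(u)+\psi(v)$ to each loss. Here $\psi$ is smooth, even, and convex, vanishes on $[-1,1]$, and has $\psi'\ge4$ on $[2,\infty)$.

Properties (A1) and (A2) are clear. Property (A3) holds with $W=3$, because at $2\le|u|\le3$ every step points inward and the decay exceeds the noise. Expansion follows from $\sum_{i,j\in U}c_{ij}\le\frac32|U|^2=\pi(U)\sum_{i\in U}D_i$.

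Split the pairs into $N/2$ perfect matchings with adjacency matrices $M_l$. Visit the matchings in turn, and visit the three triples of each pair consecutively in the order above. First set $\psi=0$. The second and third steps then cancel. With $\alpha=2a/(3N)$, the epoch map is
$$G=(1-a\lambda)\prod_l(I+\alpha M_l).$$

The all-ones vector is a left and right eigenvector of $G$, with eigenvalue
$$q=(1-a/6)(1+\alpha)^{N/2}\in[1+a/9,\,2].$$
On its orthogonal complement, $I+\alpha\sum_lM_l$ has norm at most $1$. The product differs from this matrix by at most $e^{a/3}-1-a/3\le a^2/9$ in norm. So $G$ has norm at most $1-a/12$ on the complement.

In what follows, implicit constants depend on $a$. The mean of the coordinates of $x_e$ is a centered Gaussian with standard deviation $O(\sigma q^e/\sqrt N)$. Each coordinate differs from that mean by a centered Gaussian with standard deviation $O(\sigma)$.

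Delete the third triple of one pair. This adds $\alpha$ to its two embeddings once per epoch. For $e\ge1$, the difference between the two runs therefore has mean $\Theta(q^e/n)$. Its centered part has Euclidean norm $O(1/N)$.

Let $E$ be maximal with $q^E\le\min\{n,\sqrt N/\sigma\}/\log n$. Then $aE\le10\log n$. Apply Markov's inequality to the sum of the absolute means, and a union bound to the centered coordinates. With probability $1-o(1)$, both runs lie in $[-\frac12,\frac12]^N$ at every epoch boundary. They then lie in $[-1,1]^N$ at every step, so restoring $\psi$ changes nothing.

The average difference over the $N-2$ embeddings outside the deleted triple is $\Theta(q^E/n)-O(N^{-2})$. Since $q^E\ge\sqrt N/2$ for large $n$, the first term dominates. By the choice of $E$, it is at least $c\min\{1,\sqrt N/(\sigma n)\}/\log n$. ∎
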